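\documentclass[superscriptaddress]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}

\title{A Short Proof of the Feasibility Transition for Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ciliberti, Kondor and M\'ezard used replicas to locate the line beyond which
the empirical expected shortfall of a large Gaussian portfolio has no minimum,
and to compute the optimum on the feasible side. We give a short,
self-contained proof of these results. It rests on one observation: a suitable
combination of the optimal losses and of the dual solution has a density which
is at most a polynomial times the standard Gaussian density. The saddle point
equations then follow from the empirical distribution of its coordinates. No
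comparison inequality, integral geometry or random determinant is needed.
\end{abstract}

\maketitle

\section{Introduction \label{sec:intro}}

Expected shortfall (ES) is the mean loss over the worst fraction $1-\beta$ of
the outcomes. It is a coherent risk measure~\cite{artzner,acerbi}, and its
empirical version can be minimized by linear programming~\cite{ru}. With $N$
assets, $T$ observations and unlimited short positions, however, the linear
program may be unbounded. Kondor, Pafka and Nagy~\cite{kpn} found numerically
that this failure sets in abruptly as $N/T$ grows. Ciliberti, Kondor and
M\'ezard~\cite{ckm} then computed, for Gaussian returns, the critical ratio as
a function of $\beta$, the optimal cost, the order parameters and their
critical exponent.

That computation assumes self-averaging, replica symmetry and an analytic
continuation in the number of replicas. Its extension in Ref.~\onlinecite{ckp}
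points out that a rigorous proof is missing. We know of no published proof,
except for the threshold in the limiting case of maximal loss, which reduces to
the counting formula of Wendel and Cover~\cite{wendel,cover,kpn,pke}. There
are, however, general theories from which a proof could be built. Thresholds of
this kind follow from the conic kinematic formula and the concentration of
intrinsic volumes~\cite{almt}. The convex Gaussian min-max
theorem~\cite{stojnic,cgmt}, which rests on Gordon's inequality~\cite{gordon},
also reaches the minimizer. To apply it one confines the problem to a compact
set, reduces an auxiliary problem to a scalar min-max, and proves that the
latter converges and has a unique optimum; see Ref.~\onlinecite{bai} for the
related case of quantile regression. For smooth losses one can instead count
minima with the Kac--Rice formula~\cite{maillard,asgari}, which requires the
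determinant of a random Hessian and a variational problem over measures.

Here we prove the results of Ref.~\onlinecite{ckm} without any of these tools.
We use linear programming duality, rotational invariance, and tail bounds for
independent variables. The argument is a union bound over the bases of the
linear program. It is closest to the first-moment method of
Ref.~\onlinecite{asgari} and to face counting for random
polytopes~\cite{faces}. The difference is that no exponential rate has to be
computed. To each basis we attach a vector which is exactly Gaussian in all
directions but one, and the sum over exponentially many bases costs only a
factor $T$. This vector is a version of the cavity field~\cite{mezard}, whose
approximate normality is familiar in robust regression~\cite{elkaroui,bellec}.
What we believe to be new is its construction at finite size and the bound on
its density. We also use a change of sign in the manner of Wendel~\cite{wendel}.

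Section \ref{sec:opt} sets up the linear program and states the theorem. The
density bound is proved in Section \ref{sec:moment}, the phase diagram is
deduced in Section \ref{sec:phase}, and Section \ref{sec:conclu} concludes. Two
appendices contain the calculus for the limiting equations and their
translation into the variables of Ref.~\onlinecite{ckm}.

\section{The optimization problem \label{sec:opt}}

The returns $x_{i\tau}$, for $1\le i\le N$ and $1\le\tau\le T$, are independent
normal variables with mean $0$ and variance $1/N$. A portfolio is a vector
$w\in\R^N$ with $\sum_i w_i=N$, and its loss at time $\tau$ is
$\ell_\tau=-\sum_i w_ix_{i\tau}$. Fix $\beta\in(0,1)$ and put $\alpha=1-\beta$.
The cost function is
\begin{equation}
  E=\alpha Tv+\sum_{\tau=1}^T[\ell_\tau-v]^+ ,\qquad v\in\R ,
  \label{eq:cost}
\end{equation}
where $[x]^+=\max(x,0)$. Its minimum over $v$ is $\alpha T$ times the empirical
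ES. We write $E_N$ for the infimum over $w$ and $v$, and call the sample
\emph{feasible} if $E_N>-\infty$.

Let $Z$ be a standard normal variable, with density $\varphi$ and distribution
function $\Phi$, and let $\Psi(x)=\Ee[Z-x]^+=\varphi(x)-x(1-\Phi(x))$. For
$0\le r<1$ the equations
\begin{equation}
  \int_0^1\Phi(a+s\kappa)\,ds=\beta ,\qquad \Phi(a+\kappa)-\Phi(a)=r
  \label{eq:scalar}
\end{equation}
have exactly one solution with $a\in\R$ and $\kappa\ge0$. Moreover
\begin{equation}
  D(r)=\alpha a+\Psi(a+\kappa)
  \label{eq:D}
\end{equation}
has a negative derivative, and runs from $D(0)>0$ to $-\infty$. These facts are
checked in Appendix \ref{app:scalar}. We denote the zero of $D$ by
$r^*=r^*(\beta)$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $N,T\to\infty$ with $N/T\to r>0$.}
\begin{itemize}
\item[($i$)] \emph{The probability that the sample is feasible tends to $1$ if
  $r<r^*$, and to $0$ if $r>r^*$.}
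\item[($ii$)] \emph{Let $r<r^*$ and $\Delta=\sqrt{r\kappa/D(r)}$. With
  probability tending to $1$ there is a unique minimizer $(w,v)$, and in
  probability
  \begin{equation}
    \frac{E_N}{N}\to\frac1\Delta ,\qquad
    v\to\frac{a\Delta}{\kappa} ,\qquad
    \frac1N\sum_{i=1}^N w_i^2\to\frac{\Delta^2}{\kappa^2} .
    \label{eq:limits}
  \end{equation}
  The mean of $E_N/N$ over the feasible samples also tends to $1/\Delta$.}
\item[($iii$)] \emph{As $r\uparrow r^*$, one has
  $\Delta\sim C(\beta)\,(r^*-r)^{-1/2}$ with $C(\beta)>0$, and the limit of $v$
  tends to $-\infty$.}
\item[($iv$)] \emph{The function $r^*(\beta)$ is analytic and strictly
  increasing, and as $\beta\to1$
  \begin{equation}
    \frac12-r^*(\beta)\sim 4\pi(1-\beta)^3
    \exp\left[-\frac1{4\pi(1-\beta)^2}\right].
    \label{eq:beta1}
  \end{equation}}
\end{itemize}
Appendix \ref{app:replica} shows that $r^*$, $\Delta$ and the limits
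(\ref{eq:limits}) are exactly those predicted in Ref.~\onlinecite{ckm}.

For the proof we change the normalization. Put
$X_{\tau i}=-\sqrt N x_{i\tau}$, $y=w/\sqrt N$ and $e=(1,\dots,1)/\sqrt N$.
Then $X$ is a $T\times N$ standard Gaussian matrix, $\ell=Xy$, the budget
constraint is $e\cdot y=1$, and $|y|^2=N^{-1}\sum_iw_i^2$. By rotational
invariance, the quantities in the theorem keep their joint law if $e$ is
replaced by any unit vector independent of $X$.

Let $Q=\{p\in[0,1]^T:\sum_\tau p_\tau=\alpha T\}$. Linear programming duality
gives
\begin{equation}
  E_N=\max\{\mu:\ X\tr p=\mu e\ \text{ for some }p\in Q\},
  \label{eq:dual}
\end{equation}
with $\max\emptyset=-\infty$, and both optima are attained when they are
finite. For $p\in Q$ the difference $E-p\cdot\ell$ is the sum of the
nonnegative terms $[\ell_\tau-v]^+-p_\tau(\ell_\tau-v)$. Hence every minimizer
$(y,v)$ and every maximizer $p$ satisfy $E_N=p\cdot\ell$ and
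\begin{equation}
  p_\tau=0\ \text{ if }\ell_\tau<v ,\qquad p_\tau=1\ \text{ if }\ell_\tau>v .
  \label{eq:slack}
\end{equation}

\section{The first-moment approach \label{sec:moment}}

In this section $1\le N\le T$, and we take $e=\xi/|\xi|$, where $\xi\in\R^N$ is
a standard Gaussian vector independent of $X$. Events of probability zero are
ignored.

A \emph{basis} $B$ is a partition of $\{1,\dots,T\}$ into three sets
$S_-,S,S_+$ with $|S|=N$; the sets $S_\pm$ may be empty. Fix a basis. Let
$L\subset\R^T$ be the $(N-1)$-dimensional space of vectors which are supported
on $S$ and have zero sum. Let $f$ be the vector which is $0$ on $S_-$, is $1$
on $S_+$, is constant on $S$, and has sum $\alpha T$. Note that $f\ne0$ and
$f\perp L$.

The restriction $G$ of $X\tr$ to $L$ is, in orthonormal coordinates, an
$N\times(N-1)$ standard Gaussian matrix. It is injective, and its range is a
hyperplane. Let $\omega$ be the unit normal of this hyperplane for which
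$\xi_0\equiv\xi\cdot\omega>0$. The losses $Xy$ are constant on $S$ exactly when
$Xy\perp L$, that is, when $y$ is a multiple of $\omega$. Let $\hat a$ be the
common value of $X\omega$ on $S$. Then
\begin{equation}
  y=\frac{|\xi|}{\xi_0}\,\omega ,\qquad v=|y|\,\hat a
  \label{eq:vertex}
\end{equation}
is the only pair with $e\cdot y=1$ and $\ell_\tau=v$ on $S$. Also, since $\xi$
is not in the range of $G$, there is exactly one $p\in f+L$ for which $X\tr p$
is a multiple of $\xi$. We call the basis \emph{optimal} if this $p$ and
$\omega$ satisfy
\begin{equation}
  (X\omega)_\tau\le\hat a\ \text{ on }S_- ,\qquad
  0\le p_\tau\le1\ \text{ on }S ,\qquad
  (X\omega)_\tau\ge\hat a\ \text{ on }S_+ .
  \label{eq:optimal}
\end{equation}

Every feasible sample has an optimal basis, by the usual vertex argument. Take
a minimizer with as many ties $\ell_\tau=v$ as possible. The pairs $(y,v)$ form
an affine space of dimension $N$, on which the affine map
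$(y,v)\mapsto(\ell_\tau-v)_\tau$ is injective, by the uniqueness in
(\ref{eq:vertex}). If there were fewer than $N$ ties, some line through the
minimizer would preserve them. Along this line the cost is affine, hence
constant, until a new tie appears, and injectivity forces a new tie in one of
the two directions. So there are at least $N$ ties. There are no more, because
for each fixed $S$ the rows of $X$ outside $S$ are independent of the pair
(\ref{eq:vertex}). The signs of $\ell_\tau-v$ thus define a basis. By
(\ref{eq:slack}), any maximizer in (\ref{eq:dual}) lies in $f+L$, so it is the
vector $p$ of this basis. The basis is therefore optimal, and
\begin{equation}
  E_N=|y|\;p\cdot X\omega .
  \label{eq:value}
\end{equation}

We now come to the main step. It concerns a fixed basis, optimal or not. We
write $\varphi_d$ for the standard Gaussian density on $\R^d$, and $\chi_d$ for
the law of the length of a vector with this density.

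\medskip
\noindent\textbf{Lemma.} \emph{For each basis there are random variables
$\hat\kappa>0$ and $\zeta$ such that
\begin{equation}
  \hat\kappa\;p\cdot X\omega=\xi_0(\xi_0+\zeta),
  \label{eq:identity}
\end{equation}
and such that, with
\begin{equation}
  h=X\omega+\hat\kappa\,p ,
  \label{eq:h}
\end{equation}
the pair $(h,\zeta)\in\R^{T+1}$ has a density bounded by
$\pi|z|^2\varphi_{T+1}(z)$.}

\medskip
\noindent\emph{Proof.} Put $n=f/|f|$ and $\eta=X\tr n$, and let $M$ be the
orthogonal complement of $L\oplus\R n$. Then $G$, $\eta$, $\xi$ and the
restriction of $X\tr$ to $M$ are independent. Condition on $G$ and $\omega$.
The point $(\eta\cdot\omega,\xi_0)$ is a standard Gaussian conditioned on the
upper half-plane. Write it as $R_1(\cos\theta,\sin\theta)$, where
$R_1\sim\chi_2$ is independent of $\theta\in(0,\pi)$. Since $X\omega\perp L$,
\begin{equation}
  X\omega=R_1\cos\theta\;n+Z_M ,
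  \label{eq:primal}
\end{equation}
where $Z_M$ is an independent standard Gaussian vector in $M$. Now consider
\begin{equation}
  \gamma=\xi\cos\theta-\eta\sin\theta .
\end{equation}
Its component along $\omega$ vanishes. The components of $\xi$ and $\eta$
orthogonal to $\omega$ are independent standard Gaussians. So $\gamma$ is a
standard Gaussian vector in the range of $G$, whatever the values of $R_1$,
$\theta$ and $Z_M$. Removing the conditioning, we see that $(G,\gamma)$, $R_1$,
$\theta$ and $Z_M$ are independent.

Solve $Gu=\gamma$ for $u\in L$, and put $R_2=|\gamma|/|u|$ and $Z_L=R_2u$. We
claim that $Z_L$ is a standard Gaussian vector in $L$ and that $R_2\sim\chi_2$
is independent of it. This is a classical property of Gaussian
regression~\cite{muirhead}, and we recall the proof. Multiplying $G$ on the
right by an orthogonal matrix preserves the law of $(G,\gamma)$ and rotates
$u$. Hence $u/|u|$ is uniform and independent of $(|\gamma|,R_2)$. The length
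$|Z_L|=|\gamma|\sim\chi_{N-1}$ is independent of $(G,\gamma/|\gamma|)$, hence
of $R_2$. Finally, by the singular value decomposition, $R_2^{-2}$ has the law
of $s\cdot(G\tr G)^{-1}s$ for an independent uniform unit vector $s$, and so
the law of $[(G\tr G)^{-1}]_{11}$. This is the inverse square of the distance
from the first column of $G$ to the span of the other $N-2$ columns, and that
distance has law $\chi_2$. (For $N=1$ we have $\gamma=0$; we then put $Z_L=0$
and draw $R_2\sim\chi_2$ independently.)

By construction,
$X\tr(R_2\sin\theta\;n+Z_L)=R_2(\eta\sin\theta+\gamma)=R_2\cos\theta\;\xi$.
With $\hat\kappa=R_2\sin\theta/|f|$, the uniqueness of $p$ therefore gives
\begin{equation}
  \hat\kappa\,p=R_2\sin\theta\;n+Z_L .
  \label{eq:dualrep}
\end{equation}
We add (\ref{eq:primal}) and (\ref{eq:dualrep}), and define $\zeta$:
\begin{equation}
  h=Z_L+Z_M+(R_1\cos\theta+R_2\sin\theta)\,n ,\qquad
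  \zeta=R_2\cos\theta-R_1\sin\theta .
\end{equation}
Both sides of (\ref{eq:identity}) equal $R_1R_2\sin\theta\cos\theta$. The pair
$R=(R_1,R_2)$ has density $R_1R_2e^{-|R|^2/2}\le\pi|R|^2\varphi_2(R)$ on the
positive quadrant. This bound is invariant under rotations. It thus holds for
$(h\cdot n,\zeta)$, which is $R$ rotated by an independent angle. The remaining
components $Z_L$ and $Z_M$ are standard Gaussians, independent of each other
and of this pair. \hfill$\square$
\medskip

We can now sum over the bases. If $B$ is optimal, (\ref{eq:optimal}) and
(\ref{eq:h}) give
\begin{equation}
  h_\tau\le\hat a\ \text{ on }S_- ,\qquad
  h_\tau=\hat a+\hat\kappa p_\tau\in[\hat a,\hat a+\hat\kappa]\ \text{ on }S ,
  \qquad
  h_\tau\ge\hat a+\hat\kappa\ \text{ on }S_+ .
  \label{eq:window}
\end{equation}
So $h$ lies in the deterministic set $C_B$ of vectors whose coordinates on
$S_-$ are at most those on $S$, which in turn are at most those on $S_+$. A
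vector with distinct coordinates lies in at most $T$ of the sets $C_B$, since
$S$ must consist of $N$ consecutive ranks. For every Borel set
$A\subset\R^{T+1}$, the lemma and the Cauchy--Schwarz inequality then yield
\begin{equation}
  \Pp\big(\text{some optimal basis has }(h,\zeta)\in A\big)
  \le\sum_B\int_{A\cap(C_B\times\R)}\pi|z|^2\varphi_{T+1}(z)\,dz
  \le\pi T(T+2)\left(\int_A\varphi_{T+1}\right)^{1/2}.
  \label{eq:transfer}
\end{equation}

Let $F_h$ be the empirical distribution function of the coordinates of $h$.
Call $(h,\zeta)$, and its basis, \emph{typical} if
\begin{equation}
  \sup_x|F_h(x)-\Phi(x)|\le T^{-1/4},\qquad |h|^2\le2T,\qquad
  |\zeta|\le T^{1/4}.
  \label{eq:typical}
\end{equation}
For independent standard normal coordinates, the supremum exceeds $s$ with
probability at most $2e^{-2Ts^2}$, by the Dvoretzky--Kiefer--Wolfowitz
inequality~\cite{massart}. By Chernoff's bound the other two conditions fail
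with probabilities at most $(2/e)^{T/2}$ and $2e^{-\sqrt T/2}$. Hence,
uniformly in $1\le N\le T$,
\begin{equation}
  \Pp(\text{some optimal basis is not typical})
  =\mathcal O\big(T^2e^{-\sqrt T/4}\big).
  \label{eq:rare}
\end{equation}

The analysis of a typical optimal basis is deterministic. Take any sequence of
them with $T\to\infty$ and $N/T\to r\in[0,1)$. By (\ref{eq:window}), $p_\tau$
is the length of the set of $s\in[0,1]$ with $h_\tau>\hat a+s\hat\kappa$. The
condition $\sum_\tau p_\tau=\alpha T$ therefore says that
$\int_0^1F_h(\hat a+s\hat\kappa)\,ds=\beta$. Also, the interval
$[\hat a,\hat a+\hat\kappa]$ contains at least $N$ coordinates of $h$, and its
interior contains at most $N$. So $(\hat a,\hat\kappa)$ solves both equations
(\ref{eq:scalar}) up to errors which tend to zero. By Appendix \ref{app:scalar},
\begin{equation}
  (\hat a,\hat\kappa)\to(a,\kappa).
  \label{eq:conv}
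\end{equation}
Next, $p\cdot X\omega=\alpha T\hat a+\sum_{\tau\in S_+}((X\omega)_\tau-\hat a)$,
so that
\begin{equation}
  \frac{p\cdot X\omega}{T}
  =\alpha\hat a+\frac1T\sum_{\tau=1}^T[h_\tau-\hat a-\hat\kappa]^+
  \;\to\;D(r).
  \label{eq:toD}
\end{equation}
Here we used $F_h\to\Phi$, together with the uniform integrability supplied by
$|h|^2\le2T$.

\section{The phase diagram \label{sec:phase}}

We first compare different numbers of assets at the same $T$. Let
$X_1,X_2,\dots$ be independent standard Gaussian vectors in $\R^T$. For $j$
assets, take $X_1,\dots,X_j$ as the columns of $X$ and the last coordinate
vector as $e$. Then (\ref{eq:dual}) becomes
\begin{equation}
  E_j=\max_{p\in Q_j}p\cdot X_j ,\qquad
  Q_j=\{p\in Q:\ p\cdot X_i=0\ \text{ for all }i<j\}.
  \label{eq:nested}
\end{equation}
The sample is feasible exactly when $Q_j\ne\emptyset$. These compact convex
sets decrease with $j$, starting from $Q_1=Q\ne\emptyset$. A nonempty $Q_j$ is
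the last nonempty one exactly when $p\cdot X_j$ is positive throughout $Q_j$ or
negative throughout $Q_j$. The two cases are equally likely, as one sees by
changing the sign of $X_j$. Consequently
\begin{equation}
  \Pp(E_N=-\infty)=2\sum_{j=1}^{N-1}\Pp(-\infty<E_j<0).
  \label{eq:flip}
\end{equation}
Each term depends only on the law of $E_j$, so the results of Section
\ref{sec:moment} apply to it.

Let $r<r^*$. For large $T$ and all $j<N$, every typical optimal basis for $j$
assets has $p\cdot X\omega>0$. Otherwise we could extract a sequence of
counterexamples with $j/T\to r'\in[0,r]$, and (\ref{eq:toD}) would give
$D(r')\le0$, which is false. By (\ref{eq:value}) and (\ref{eq:rare}), the sum
(\ref{eq:flip}) is therefore $\mathcal O(T^3e^{-\sqrt T/4})$, and tends to
zero.

Let $r^*<r<1$. For a typical basis the right side of (\ref{eq:identity}) is at
least $-\zeta^2/4\ge-\sqrt T/4$. Along typical optimal bases, the left side
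divided by $T$ would tend to $\kappa D(r)<0$. So for large $T$ there are no
such bases, and by (\ref{eq:rare}) the probability of feasibility tends to
zero. Since the $Q_j$ decrease, the same holds for $r\ge1$. This proves ($i$).

Return to $0<r<r^*$ and to the setting of Section \ref{sec:moment}. With
probability tending to $1$ the sample is feasible and its optimal basis is
typical. For $N\ge2$, eq.~(\ref{eq:dualrep}) shows that the vector $p$ of each
basis has a density on $f+L$. An optimal basis thus has $0<p_\tau<1$ on $S$. By
(\ref{eq:slack}) every minimizer has $\ell_\tau=v$ on $S$, so (\ref{eq:vertex})
is the only minimizer. Equations (\ref{eq:identity}), (\ref{eq:conv}) and
(\ref{eq:toD}), with $|\zeta|\le T^{1/4}$, give $\xi_0^2/T\to\kappa D(r)$. The
vector $\xi$ does not depend on the basis, and $|\xi|^2/T\to r$ by the law of
large numbers. Hence, in probability,
\begin{equation}
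  |y|^2=\frac{|\xi|^2}{\xi_0^2}\to\frac{r}{\kappa D}=\frac{\Delta^2}{\kappa^2},
  \qquad
  v=|y|\,\hat a\to\frac{a\Delta}{\kappa},
  \qquad
  \frac{E_N}N=|y|\,\frac{p\cdot X\omega}{N}\to\frac{\Delta D}{\kappa r}
  =\frac1\Delta .
\end{equation}
On feasible samples, (\ref{eq:dual}) gives $|E_N|=|p\cdot Xe|\le\sqrt T\,|Xe|$.
So $E_N/N$ has a bounded second moment there, and its mean converges as well.
This proves ($ii$).

Since $D'(r^*)<0$, the definition of $\Delta$ gives
\begin{equation}
  \Delta\sim\left(\frac{r^*\kappa(r^*)}{|D'(r^*)|}\right)^{1/2}(r^*-r)^{-1/2}.
\end{equation}
Put $b=a+\kappa$. At $r=r^*$ we have $a=-\Psi(b)/\alpha<0$. The limit
$a\Delta/\kappa$ of $v$ is therefore already negative below the critical line,
and tends to $-\infty$ as the line is approached. This proves ($iii$).

We turn to the limit $\alpha\to0$. Since $\Psi'=\Phi-1$, the first equation in
(\ref{eq:scalar}) reads $\Psi(a)-\Psi(b)=\alpha(b-a)$. The critical line is
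thus given by
\begin{equation}
  \Psi(b)=-\alpha a ,\qquad \alpha b=\Psi(a)+2\alpha a ,\qquad
  r^*=\Phi(b)-\Phi(a).
  \label{eq:line}
\end{equation}
Put $b_0=\varphi(0)/\alpha$. By convexity $\Psi(a)\ge\varphi(0)+|a|/2$, so
$b\ge b_0$ as soon as $\alpha\le1/4$. Since $\Psi(x)\le\varphi(x)/x^2$ for
$x>0$, the first equation in (\ref{eq:line}) gives
$|a|=\mathcal O(\alpha\varphi(b_0))$. The second then gives
$b=b_0+\mathcal O(\varphi(b_0))$. Using $\varphi(0)|a|=b_0\Psi(b)$, we find
\begin{equation}
  \frac12-r^*=1-\Phi(b)-b_0\Psi(b)+\mathcal O(|a|^3)
  =1-\Phi(b_0)-b_0\Psi(b_0)+\mathcal O\big(\varphi(b_0)^2\big).
\end{equation}
The main term equals
$\int_0^\infty s^2\varphi(b_0+s)\,ds\sim2\varphi(b_0)/b_0^3$, which is
(\ref{eq:beta1}).

Finally, $r^*$ is analytic in $\beta$ by Appendix \ref{app:scalar}. If
$\alpha'<\alpha$, multiplication by $\alpha'/\alpha$ maps the set $Q_N$ for
$\alpha$ into the set $Q_N$ for $\alpha'$. So $r^*$ is nondecreasing in
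$\beta$, by ($i$). It is not constant, by (\ref{eq:beta1}), and being analytic
it is strictly increasing. This proves ($iv$) and completes the proof of the
theorem.

\section{Conclusions \label{sec:conclu}}

The phase boundary, the optimal cost, the order parameters and the exponent
$1/2$ of Ref.~\onlinecite{ckm} all follow from one lemma about a fixed basis.
Each saddle point equation turns out to be a statement about a single sample.
One says that the dual variables add up to $(1-\beta)T$. Another says that $N$
losses are tied at a vertex. The equation for $\Delta$ is the scalar product
(\ref{eq:identity}), and $\Delta$ itself is the limit of $\hat\kappa|y|$.

We have worked directly with the linear program, so $\Delta$ enters as the
parameter of the zero-temperature solution. We make no claim about the Gibbs
measure at positive temperature, nor about the finite-size fits and the closing
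remark on susceptibilities in Ref.~\onlinecite{ckm}. The proof uses rotational
invariance in an essential way, and does not extend as it stands to general
non-Gaussian returns.

\appendix

\section{The scalar equations \label{app:scalar}}

For fixed $\kappa\ge0$, the integral in (\ref{eq:scalar}) increases from $0$ to
$1$ with $a$, and its derivative is positive. The first equation therefore
defines $a$ as an analytic function of $(\beta,\kappa)$, with
\begin{equation}
  -\frac{\partial a}{\partial\kappa}
  =\frac{\int_0^1s\,\varphi(a+s\kappa)\,ds}{\int_0^1\varphi(a+s\kappa)\,ds}
  \in(0,1).
\end{equation}
So $\partial_\kappa a<0<\partial_\kappa b$, where $b=a+\kappa$. It follows that
$r=\Phi(b)-\Phi(a)$ and $D=\alpha a+\Psi(b)$ satisfy $\partial_\kappa r>0$ and
$\partial_\kappa D<0$. At $\kappa=0$ we have $\Phi(a)=\beta$, $r=0$ and
$D=\varphi(a)>0$.

For large $\kappa$ the integral $\kappa^{-1}\int_a^b\Phi$ differs by
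$\mathcal O(1/\kappa)$, uniformly in $a$, from the fraction of $[a,b]$ lying to
the right of $0$. Hence $a\sim-\alpha\kappa$ and $b\sim\beta\kappa$ as
$\kappa\to\infty$, so that $r\to1$ and $D\to-\infty$. This proves the
assertions made about (\ref{eq:scalar}) and (\ref{eq:D}). Since
$\partial_\kappa D\ne0$, the implicit function theorem shows that $r^*$ is
analytic in $\beta$.

Suppose now that a sequence $(\hat a,\hat\kappa)$, with $\hat\kappa\ge0$,
satisfies (\ref{eq:scalar}) up to errors tending to zero, where $r<1$. Then
$\hat\kappa$ is bounded, for otherwise the preceding paragraph would force
$r=1$. Next $\hat a$ is bounded, because $0<\beta<1$. Every limit point solves
(\ref{eq:scalar}), and so the sequence converges to $(a,\kappa)$.

\section{Comparison with the replica solution \label{app:replica}}

This appendix only identifies the formulas, and is not used in the proof. The
replica symmetric cost of Ref.~\onlinecite{ckm}, where $t=1/r$, is
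$1/(2\Delta)+\Delta K$ with
\begin{equation}
  K(\tilde v,\tilde q)=\frac{\alpha\tilde v}{r}-\frac{\tilde q}{2}
  +\frac1{2r}\,\Ee\,g\big(\tilde v-\sqrt{\tilde q}\,Z\big).
\end{equation}
Here $g(x)$ equals $0$ for $x\ge0$, $x^2$ for $-1\le x<0$, and $-2x-1$ for
$x<-1$. The variables are rescaled: the predicted $v$ is $\tilde v\Delta$, and
the predicted overlap $N^{-1}\sum_iw_i^2$ is $\tilde q\Delta^2$. The
prescription is to make $K$ stationary and then to minimize over $\Delta$. The
phase boundary is placed where $K$ changes sign.

Substitute $\tilde v=a/\kappa$ and $\tilde q=1/\kappa^2$. The argument of $g$
becomes $-Y$, where $Y=(Z-a)/\kappa$. With $\psi=\min([Y]^+,1)$ one has
$g'(-Y)=-2\psi$ and $g(-Y)=Y\psi+[Y-1]^+$. The two stationarity conditions
become
\begin{equation}
  \Ee\,\psi=\alpha ,\qquad \kappa\,\Ee[Z\psi]=r .
\end{equation}
Now $\Ee\,\psi=1-\int_0^1\Phi(a+s\kappa)\,ds$, and an integration by parts
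gives $\kappa\,\Ee[Z\psi]=\Phi(a+\kappa)-\Phi(a)$. These conditions are
therefore the equations (\ref{eq:scalar}). At their solution,
\begin{equation}
  \Ee\,g(-Y)=\frac r{\kappa^2}-\frac{\alpha a}{\kappa}
  +\frac{\Psi(a+\kappa)}{\kappa},
  \qquad\text{so that}\qquad K=\frac{D(r)}{2r\kappa}.
\end{equation}
Thus $K$ changes sign at $r^*$. For $r<r^*$ the cost is minimized at
$\Delta=(2K)^{-1/2}=\sqrt{r\kappa/D}$, where it equals $1/\Delta$. The three
predictions $1/\Delta$, $\tilde v\Delta$ and $\tilde q\Delta^2$ are the limits
(\ref{eq:limits}).

\end{document}
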